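# Decentralized Averaging of Measures on Time-Varying Networks: Sharp Rates and Limits of the Local Barycenter Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local barycenter method, every node of a network repeatedly replaces its probability measure by the Wasserstein barycenter of the measures in its neighborhood. On the real line the method converges geometrically to the barycenter of the inputs. For general inputs in higher dimension only asymptotic consensus was known. We determine the worst-case rate and describe the possible limits.

On $m$-node time-varying networks with condition number $\chi$, squared disagreement $\varepsilon$ is reached within $O(\chi\ln m/\varepsilon)$ iterations, in every dimension and for all inputs of unit variance. This is sharp, including the factor $\ln m$. On a fixed network the bound holds for the last iterate. On nine-node cycles that change at every step, however, the disagreement can grow exponentially for arbitrarily long.

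The limit can be far from the barycenter. In dimension $d\ge4$, the limits produced on a ring by inputs arbitrarily close to a measure $\mu$ are, up to closure, exactly the measures dominated by $\mu$ in convex order. Already in the plane they include a point mass. For well-conditioned Gaussian inputs we prove a dimension-free geometric rate.

**Keywords:** Wasserstein barycenter, time-varying networks, consensus problem, convex order, lower bounds

## 1 Introduction

The Wasserstein barycenter (WB) [2] is an average of probability measures that respects the geometry of the underlying space. When the measures are recorded by sensors or satellites, the average has to be computed over a network whose links change with time.

There are two main approaches to this task. The first fixes a finite support and solves a dual convex problem. In this way Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev [1] obtained non-asymptotic guarantees on time-varying networks. The second approach is the direct analogue of gossip averaging: each node moves to the barycenter of its neighborhood. This local barycenter (LB) method, due to Bishop and Doucet [3], needs no grid, no regularization and no dual variables.

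The LB method is a baseline in [1], where two gaps in its theory are noted: convergence rates, and measures on $\mathbb R^d$ instead of $\mathbb R$. On the line, the method is linear gossip applied to quantile functions. For images and other multivariate data there is no such reduction. In this paper we study how fast the nodes agree in $\mathbb R^d$ and what they agree on. Both answers differ from the one-dimensional ones.

### 1.1 Related work

Dual methods for the WB problem were developed for static networks in [6] and for time-varying networks in [1]. Optimal first-order methods for general non-smooth problems on time-varying networks were found in [7]. These results use convexity in a linear space and do not apply to the LB method.

Cisneros-Velarde and Bullo [4] proved consensus in $\mathbb R^d$ for a randomized pairwise version of the LB method. They identified the limit with a barycenter for special classes of inputs and left the general case open [4, Remark 3.11]. The closest work is that of Jung and Jung [5]. They proved asymptotic consensus for the LB method in $\mathbb R^d$, with convergence in $W_2$ under additional integrability. We are not aware of an earlier rate, lower bound or description of the limits for general inputs with $d\ge2$.

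We use several known ideas.

- Jensen's inequality along barycenters goes back to [2] and is applied to consensus in [5].
- Martingales built from iterated barycenters appear in [8].
- Square roots of arbitrary finite metrics, including those of expanders, embed almost isometrically in Wasserstein space [9]. This suggests our logarithmic factor, but does not give trajectories of the method.
- Our trajectories adapt the twisted states of oscillator rings [10] and the harmonic embedding of a graph in its Albanese torus [11].
- The stability of well-conditioned Gaussians under barycenters is exploited in [12].

### 1.2 Our contributions

The first main result is the worst-case iteration complexity of the LB method,
$$\Theta\!\left(\chi\ln m\cdot\frac{\sigma^2}{\varepsilon}\right),$$
where $\sigma^2$ is the variance of the pooled inputs (Theorems 1 and 2). On the line it is $O(\chi\ln(\sigma^2/\varepsilon))$. We also separate fixed from time-varying networks: a dimension-free rate for the last iterate holds on the former and fails on the latter (Theorem 3).

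The second main result describes the limit. Its variance never exceeds that of the barycenter, and it is a barycenter exactly when the two variances agree (Proposition 1). For inputs near a common measure in dimension $d\ge4$, convex order is the only restriction on the limit (Theorem 4). Closeness to a strongly log-concave measure in relative entropy prevents this instability (Theorem 5).

Two questions remain open. The factor $\ln m$ in the lower bound and the exponential growth are proved only in high dimension. For $d=2,3$ we prove collapse to a point, but not the full description of the limits.

**Paper organization.** Section 2 gives the setting and Section 3 states the rates. Section 4 compares the limit with the barycenter. Section 5 works out an explicit example. The longer proofs are in the Appendices.

**Notation.** There are $m\ge2$ nodes, and $t$ counts iterations. The set $\mathcal P_2$ consists of the probability measures on $\mathbb R^d$ with finite second moment. We write
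$$W_2^2(\mu,\nu)=\min\mathbb E|X-Y|^2,$$
where the minimum is over couplings $X\sim\mu$, $Y\sim\nu$. The inequality $W_\infty(\mu,\nu)\le\eta$ means that some coupling has $|X-Y|\le\eta$ almost surely. We put $\operatorname{Var}\mu=\mathbb E|X-\mathbb EX|^2$. The convex order $\nu\preceq\mu$ means $\int f\,d\nu\le\int f\,d\mu$ for all convex $f$. In the theorems, $c$ and $C$ are positive absolute constants.

## 2 Decentralized averaging of measures

### 2.1 Consensus condition

Node $i$ holds an input $q_i\in\mathcal P_2$. A barycenter $p^*$ of the inputs is a minimizer of
$$F(p)=\frac1m\sum_{i=1}^m W_2^2(p,q_i).$$
Minimizers exist for any nonnegative weights [2]. Let
$$F^*=F(p^*),\qquad \bar q=\frac1m\sum_iq_i,\qquad \sigma^2=\operatorname{Var}\bar q.$$
If node $i$ holds $\mu_i^t$ at time $t$, the *disagreement* is
$$V_t=\min_{\nu\in\mathcal P_2}\frac1m\sum_iW_2^2(\nu,\mu_i^t).$$
It is comparable to the mean squared distance between nodes:
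$$\frac1{4m^2}\sum_{i,j}W_2^2(\mu_i^t,\mu_j^t)\le V_t\le\frac1{m^2}\sum_{i,j}W_2^2(\mu_i^t,\mu_j^t).\tag{1}$$

### 2.2 Time-varying communication network

Communication at time $t$ is described by a matrix $P_t$ whose off-diagonal entries vanish outside the edges of the current graph.

**Assumption 1.** Each $P_t$ is symmetric and stochastic, and for some $\chi\ge1$,
$$\Big\|P_t-\tfrac1m\mathbf 1\mathbf 1^\top\Big\|_2\le1-1/\chi\qquad\text{for all }t.$$

Suppose, as in [1], that the graphs are connected and the nonzero eigenvalues of their Laplacians $\hat W_t$ lie in $[\lambda_{\min}^+,\lambda_{\max}]$. Then $P_t=I-\hat W_t/\lambda_{\max}$ satisfies Assumption 1 with $\chi=\lambda_{\max}/\lambda^+_{\min}$.

Put $\tau=\lceil\chi\ln(2m)\rceil$. Since $(1-1/\chi)^\tau\le1/(2m)$,
$$[P_{t-1}\cdots P_s]_{ij}\ge\frac1{2m}\qquad\text{whenever }t-s\ge\tau.\tag{2}$$

By *the ring* we mean the fixed cycle $\mathbb Z_m$, $m\ge5$, with weight $1/2$ on the node itself and $1/4$ on each neighbor. It has $\chi=1/\sin^2(\pi/m)$.

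## 3 Main results

**Algorithm 1** (LB method [3]).

1. Set $\mu_i^0=q_i$.
2. For $t=0,1,2,\dots$, each node $i$ chooses
$$\mu_i^{t+1}\in\operatorname*{arg\,min}_{\nu\in\mathcal P_2}\sum_j[P_t]_{ij}\,W_2^2(\nu,\mu_j^t).$$

Our upper bounds hold for every choice of minimizers. In our lower bounds the minimizers are unique.

**Theorem 1.** *Under Assumption 1, for every $d$ and all $q_1,\dots,q_m\in\mathcal P_2$:*

1. *there is $\mu_\infty\in\mathcal P_2$ such that $W_2(\mu_i^t,\mu_\infty)\to0$ for every $i$;*
2. $\sum_{t\ge0}V_t\le2\tau\sigma^2$;
3. *if $P_t$ does not depend on $t$, then $V_t\le2\tau\sigma^2/(t+1)$ for every $t$.*

*Proof.* See Appendix B. ∎

**Remark 1.** One of the first $\lceil2\tau\sigma^2/\varepsilon\rceil$ iterates has $V_t\le\varepsilon$. Parts 1 and 2 use only double stochasticity and (2). With the corresponding $\tau$, they also cover networks that are connected only over time windows.

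Neither the sublinear rate nor the logarithm can be removed.

**Theorem 2.**

1. *On the ring, for every $T\ge m^2$, there are finitely supported inputs in $\mathbb R^2$ with $\sigma^2=1$ and*
$$\min_{t\le T}V_t\ge c\,\chi/T.$$
2. *For every $\chi\ge C$ there are arbitrarily large $m$ and fixed networks satisfying Assumption 1 with the following property. For all large $T$, some finitely supported inputs in $\mathbb R^{3m}$ have $\sigma^2=1$ and*
$$\min_{t\le T}V_t\ge c\,\chi\ln m/T.$$

*Proof.* See Section 5 for part 1 and Appendix C for part 2. ∎

Part 3 of Theorem 1 fails when the network changes. Consider the nodes $\mathbb Z_9$, and let node $i$ put weight $1/2$ on each of $i+2^t$ and $i-2^t$ at time $t$. Every graph is a cycle, the sequence has period three, and Assumption 1 holds with $\chi=17$.

**Theorem 3.** *On this network, for every $T$ there are a dimension $d$ and finitely supported inputs with $\sigma^2\le1$ such that*
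$$c\cdot1.1^{\,t-T}\le V_t\le C\cdot1.1^{\,t-T}\qquad(0\le t\le T).$$

*Proof.* See Appendix D. ∎

Thus local averaging can turn an exponentially small disagreement into one of constant size at any prescribed time.

## 4 Wasserstein barycenter problem

### 4.1 Bias of the limit

**Proposition 1.** *Under Assumption 1, $\mu_\infty\preceq\bar q$ and*
$$0\le F(\mu_\infty)-F^*\le\operatorname{Var}p^*-\operatorname{Var}\mu_\infty.$$
*Moreover, $\mu_\infty$ is a barycenter if and only if $\operatorname{Var}\mu_\infty=\operatorname{Var}p^*$.*

*Proof.* See Appendix B. ∎

### 4.2 Possible limits

Suppose all nodes observe nearly the same measure $\mu$. Then every barycenter is close to $\mu$. Let $\mathcal L(\mu)$ be the set of $\nu\in\mathcal P_2$ such that, for every $\varepsilon>0$, some run of Algorithm 1 has
$$\max_iW_2(q_i,\mu)<\varepsilon\qquad\text{and}\qquad W_2(\mu_\infty,\nu)<\varepsilon.$$

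**Theorem 4.** *Fix the ring with any $m\ge5$. Let $\mu\in\mathcal P_2$ have mean $b$.*

1. *If $d=1$, then $\mathcal L(\mu)=\{\mu\}$.*
2. *If $d\ge2$, then $\delta_b\in\mathcal L(\mu)\subseteq\{\nu:\nu\preceq\mu\}$.*
3. *If $d\ge4$, then $\mathcal L(\mu)=\{\nu:\nu\preceq\mu\}$.*

*Proof.* Part 1 holds because on the line $\mu_\infty=p^*$ [3]. For the rest see Appendix E. ∎

In particular, the method has no approximation ratio in the plane: $F^*$ can tend to zero while $F(\mu_\infty)$ tends to $\operatorname{Var}\mu$.

**Remark 2.** Atoms are not the cause of these effects. By Lemma 2 below, Theorems 2 and 3 persist under small $W_\infty$ perturbations of the inputs, and hence hold for smooth densities. Likewise, all inputs sufficiently $W_\infty$-close to those constructed for part 2 reach a prescribed small ball at some finite time. By convex order their limit is supported in that ball.

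### 4.3 Regular inputs

The instability disappears when closeness is measured by the relative entropy $\mathrm{KL}$ to a strongly log-concave measure.

**Theorem 5.** *Let Assumption 1 hold.*

1. *If $p=e^{-U}dx$ is a probability measure and $U:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex, then*
$$F(\mu_\infty)\le\frac2{\alpha m}\sum_i\mathrm{KL}(q_i\,|\,p).$$
2. *If the $q_i$ are Gaussian with covariances between $aI$ and $\kappa aI$, where $a>0$, then for all $t\ge0$*
$$\frac1m\sum_iW_2^2(\mu_i^t,\mu_\infty)\le3\kappa^{3/2}F^*\Big(1-\frac1{6\kappa^{3/2}}\Big)^{\lfloor t/\tau\rfloor}.$$

*Proof.* See Appendix F. ∎

## 5 An explicit example

### 5.1 Performance rate

Identify $\mathbb R^2$ with $\mathbb C$ and fix $N\ge2$. Let $[z]$ be the uniform measure on the regular polygon $\{z\zeta:\zeta^N=1\}$. Put $\omega=e^{2\pi\mathrm i/(mN)}$ and give node $j$ of the ring the input $q_j=[\omega^j]$.

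The atoms of $q_j$ are the points $\omega^l$ with $l\equiv j\pmod m$. For $|\delta|\le2$, the unique atom of $q_{j+\delta}$ nearest to $\omega^l$ is $\omega^{l+\delta}$, because $m\ge5$. Lemma 2 in Appendix A shows that the method averages these nearest atoms. Therefore
$$\mu_j^t=[\rho^t\omega^j],\qquad \rho=\cos^2\frac{\pi}{mN},\qquad V_t=\rho^{2t}V_0.$$
The polygons never align. They reach consensus only by shrinking to the origin.

We have $W_2(q_j,q_k)=2\sin\big(\pi\operatorname{dist}(j,k)/(mN)\big)$, so (1) gives
$$c/N^2\le V_0=F^*\le\pi^2/N^2.$$
Also $\sigma^2=1$. For $T\ge m^2$ take $N=\lceil\sqrt T/m\rceil+1$. Then $\sqrt T\le mN\le3\sqrt T$, so $\rho^{2T}$ is bounded below by an absolute constant. Hence $V_t\ge cm^2/T$ for $t\le T$, which proves part 1 of Theorem 2.

### 5.2 Comparison with other methods

Decreasing step sizes, memory and anchoring to the inputs do not repair this example.

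**Proposition 2.** *Let $\nu_j^0=[\omega^j]$. Let $\nu_j^{t+1}$ be a barycenter of the measures $\nu_{j+\delta}^s$, $|\delta|\le1$, $s\le t$, with nonnegative weights that do not depend on $j$. Assume these barycenters are unique. If the disagreement at step $t$ is at most $V_0/4$, then*
$$F(\nu_j^t)\ge\frac{N^2}{4\pi^2}F^*\qquad\text{for every }j.$$

*Proof.* Given polygons $[z_1],\dots,[z_r]$, choose one atom from each so as to minimize their weighted variance. The $N$ rotations of this tuple form a coupling of minimal cost. By Lemma 1, some polygon $[z]$ is a barycenter.

Uniqueness and rotation invariance now give $\nu_j^t=[z_t\omega^j]$ by induction. The disagreement equals $|z_t|^2V_0$, so $|z_t|\le1/2$. Hence $F(\nu_j^t)\ge(1-|z_t|)^2\ge1/4$, while $F^*\le\pi^2/N^2$. ∎

## Appendix A. Barycenters and their couplings

Fix measures $\mu_j\in\mathcal P_2$ and positive weights $w_j$ with sum one. For a coupling $Y=(Y_j)$ of the $\mu_j$, put $\bar Y=\sum_jw_jY_j$ and
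$$\mathcal C(Y)=\sum_jw_j\mathbb E|Y_j-\bar Y|^2=\sum_{j<k}w_jw_k\,\mathbb E|Y_j-Y_k|^2.$$
The first lemma is standard [2].

**Lemma 1.** *Let $\nu$ be a barycenter. Let $X\sim\nu$, and let each $(X,Y_j)$ be an optimal coupling of $\nu$ and $\mu_j$. Then $X=\bar Y$ almost surely, and $Y$ minimizes $\mathcal C$. Conversely, if $Y'$ minimizes $\mathcal C$, the law of $\bar Y'$ is a barycenter.*

*Proof.* Let $v=\sum_jw_jW_2^2(\nu,\mu_j)$. For every coupling $Y'$,
$$v\le\sum_jw_jW_2^2(\operatorname{law}\bar Y',\mu_j)\le\mathcal C(Y').$$
On the other hand,
$$v=\sum_jw_j\mathbb E|X-Y_j|^2=\mathbb E|X-\bar Y|^2+\mathcal C(Y).$$
All three claims follow. ∎

The next lemma shows that the LB method can simulate linear gossip on a covering of the network. All our examples use it.

**Lemma 2.** *Let $T\le\infty$. Suppose we are given finite sets $A_i^t$, points $x_i^t(a)\in\mathbb R^d$ for $a\in A_i^t$, and bijections $\varphi_{ij}^t:A_i^{t+1}\to A_j^t$ whenever $[P_t]_{ij}>0$. Assume that for all $t<T$, all $i$ and all $a\in A_i^{t+1}$:*

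- *(L1) $x_i^{t+1}(a)=\sum_j[P_t]_{ij}\,x_j^t(\varphi_{ij}^ta)$;*
- *(L2) for $j\ne k$ with $[P_t]_{ij},[P_t]_{ik}>0$, the function $b\mapsto|x_j^t(\varphi_{ij}^ta)-x_k^t(b)|$ has the unique minimizer $b=\varphi_{ik}^ta$.*

*Let $\mu_i^t$ be the law of $x_i^t(a)$ for uniform $a$. Then, up to time $T$, $(\mu_i^t)$ is the only trajectory of Algorithm 1 started from $(\mu_i^0)$.*

*If $T<\infty$ and $\eta$ is small enough, any trajectory that starts within $W_\infty$-distance $\eta$ of this one stays within that distance up to time $T$.*

*Proof.* It suffices to treat one update with $\eta\ge0$ small. Write $w_j=[P_t]_{ij}$ and $y_j(a)=x_j^t(\varphi_{ij}^ta)$. Let $Y$ minimize $\mathcal C$ for measures that are $\eta$-close to the $\mu_j^t$. Attach to each $Y_j$ a uniformly distributed label $a_j\in A_i^{t+1}$ with $|Y_j-y_j(a_j)|\le\eta$.

Let $B$ be the event that the labels are not all equal. The number $p_a=\mathbb P(B,\ a_j=a)$ does not depend on $j$, since the labels are uniform and agree outside $B$. Put
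$$S=\sum_ap_a\sum_{j<k}w_jw_k|y_j(a)-y_k(a)|^2.$$
By (L2), $|y_j(a_j)-y_k(a_k)|\ge|y_j(a_j)-y_k(a_j)|$, strictly if $a_k\ne a_j$. So $B$ contributes at least $S+(\delta-K\eta)\mathbb P(B)$ to $\mathcal C(Y)$, where $\delta,K>0$ depend only on the points and weights.

Since $p_a$ does not depend on $j$, we can recouple the pairs $(Y_j,a_j)$ on $B$ so that all labels agree. The contribution is then at most $S+K\eta\,\mathbb P(B)$. For $2K\eta<\delta$, minimality forces $\mathbb P(B)=0$.

By (L1), $\bar Y$ is then within $\eta$ of $x_i^{t+1}(a)$, where $a$ is the common label. By Lemma 1, every barycenter is the law of such a $\bar Y$. ∎

## Appendix B. Proof of Theorem 1 and Proposition 1

Let $M_t=\frac1m\sum_i\int|x|^2d\mu_i^t$.

### B.1 A backward martingale

**Lemma 3.** *For $s<t$ we have $\frac1m\sum_i\mu_i^t\preceq\frac1m\sum_i\mu_i^s$ and*
$$\frac1m\sum_{i,j}[P_{t-1}\cdots P_s]_{ij}\,W_2^2(\mu_i^t,\mu_j^s)\le M_s-M_t.\tag{3}$$
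*Equality holds in (3) if $t=s+1$.*

*Proof.* Let $K_{ij}^r(x,dy)$ be the kernel of an optimal plan from $\mu_i^{r+1}$ to $\mu_j^r$. Lemma 1 gives
$$\sum_j[P_r]_{ij}\int y\,K_{ij}^r(x,dy)=x\qquad\text{for }\mu_i^{r+1}\text{-almost every }x.\tag{4}$$

Draw $I_t$ uniformly. For $r=t-1,\dots,s$, draw $I_r$ from row $I_{r+1}$ of $P_r$. Each $I_r$ is uniform by double stochasticity. Given this path, draw $X_t\sim\mu_{I_t}^t$ and then, successively, $X_r\sim K^r_{I_{r+1}I_r}(X_{r+1},\cdot)$. Conditionally on the whole path of indices, $X_r$ has law $\mu_{I_r}^r$.

The pairs $(I_r,X_r)$ form a Markov chain as $r$ decreases. By (4), $X_t,X_{t-1},\dots,X_s$ is a martingale. This gives the convex order and
$$\mathbb E|X_t-X_s|^2=M_s-M_t.$$
Given $I_t=i$ and $I_s=j$, the pair $(X_t,X_s)$ couples $\mu_i^t$ and $\mu_j^s$, which proves (3). For $t=s+1$ this coupling is optimal. ∎

### B.2 Final compilation

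By Lemma 3, the pooled mean is constant and $M_t$ decreases to a limit $M_\infty\ge M_0-\sigma^2$. By (2) and (3),
$$\frac1{m^2}\sum_{i,j}W_2^2(\mu_i^t,\mu_j^s)\le2(M_s-M_t)\qquad(t\ge s+\tau).\tag{5}$$
So the sequences $(\mu_i^t)_t$ are Cauchy and have a common limit in the complete space $\mathcal P_2$. This is part 1.

Use the measures $\mu_i^{s+\tau}$ as candidates in the definition of $V_s$. Then (5) gives
$$V_s\le2(M_s-M_{s+\tau}).\tag{6}$$
Summing over $s$ proves part 2.

Now let $P_t=P$ and $e_t=M_t-M_{t+1}$. The measure $\mu_i^t$ is a candidate in the problem that defines $\mu_i^{t+2}$. Hence, by the symmetry of $P$,
$$e_{t+1}=\frac1m\sum_{i,j}P_{ij}W_2^2(\mu_i^{t+2},\mu_j^{t+1})\le\frac1m\sum_{i,j}P_{ij}W_2^2(\mu_i^{t},\mu_j^{t+1})=e_t.$$
Thus $(t+1)e_t\le\sigma^2$, and (6) gives $V_t\le2\tau e_t$. This is part 3.

Finally let $t\to\infty$ in Lemma 3. Convex order is closed under $W_2$ limits, so $\mu_\infty\preceq\bar q$. Also
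$$\frac1m\sum_jW_2^2(\mu_\infty,\mu_j^s)\le M_s-M_\infty.\tag{7}$$
In particular, $F(\mu_\infty)\le\sigma^2-\operatorname{Var}\mu_\infty$. By Lemma 1, every barycenter satisfies $F^*=\sigma^2-\operatorname{Var}p^*$. These two relations give Proposition 1. ∎

## Appendix C. Proof of Theorem 2, part 2

### C.1 The network

There are arbitrarily large simple cubic graphs $H$ whose Laplacian gap is at least an absolute constant $\gamma>0$ [13]. Let $H$ have $h$ vertices. Replace each edge by a path of $\ell$ edges, where $2\le\ell\le h$. The resulting graph $G$ has girth at least 6. Its number of vertices $m$ and its edge set $E$ satisfy
$$h\ell\le m\le2h\ell,\qquad |E|\le3m/2.$$
Take $P=I-\hat W/6$, where $\hat W$ is the Laplacian of $G$. This matrix is positive semidefinite.

For a function $g$ on $G$, let $\mathcal E(g)=\sum_{uv\in E}(g(u)-g(v))^2$, and let $\bar g$ be its mean over the vertices of $H$. Cauchy–Schwarz along the paths gives
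$$\sum_{u\in H}(g(u)-\bar g)^2\le\ell\,\mathcal E(g)/\gamma.$$
If $v$ lies on a path with endpoint $u$, then $(g(v)-g(u))^2$ is at most $\ell$ times the energy of that path. Consequently
$$\max_v(g(v)-\bar g)^2\le C\ell\,\mathcal E(g),\qquad\sum_v(g(v)-\bar g)^2\le C\ell^2\mathcal E(g).$$
By the first bound, all effective resistances satisfy $R(u,v)\le4C\ell$. By the second, Assumption 1 holds for the given $\chi$ with some $\ell\ge c\sqrt\chi$.

A ball of radius $r$ in $H$ has at most $3\cdot2^r$ vertices. So at least half of the pairs in $G$ are at distance at least $\ell(\log_2h-O(1))$. For large $h$ these pairs satisfy
$$\operatorname{dist}(u,v)-R(u,v)\ge c\,\ell\ln m.\tag{8}$$

### C.2 The trajectory

Orient the edges. Let $\epsilon(u,v)\in\mathbb Z^E$ be the signed indicator of the step from $u$ to a neighbor $v$, and put $\epsilon(u,u)=0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto the circulations. A circulation has constant absolute value along each subdivided edge, so $|\Pi\delta_e|^2\le1/\ell$. For each edge $e$, choose a function $g_e$ with gradient $\nabla g_e=(I-\Pi)\delta_e$.

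Let $\theta=2\pi/N$. From now on $G$ is fixed and $N\to\infty$. Define the Hermitian matrix
$$P^{(e)}_{uv}=P_{uv}\,e^{\mathrm i\theta\epsilon(u,v)_e}.$$
The quadratic form of $I-P^{(e)}$ is
$$\frac16\sum_{uv\in E}\big|\psi(u)-e^{\mathrm i\theta\epsilon(u,v)_e}\psi(v)\big|^2.$$
Test it on $\tilde\psi=e^{-\mathrm i\theta g_e}$. The top eigenvalue $\rho_e$ of $P^{(e)}$ then satisfies
$$0\le1-\rho_e\le\frac{\theta^2|\Pi\delta_e|^2}{6m}\le\frac{\theta^2}{6m\ell}.$$
Hence
$$\tfrac23\le\rho_e^{2t}\le1\qquad\text{for }t\le T_N:=m\ell/\theta^2.\tag{9}$$

Since $\delta_e-\nabla g_e$ is a circulation, $(I-P^{(e)})\tilde\psi=O(\theta^2)$. The other eigenvalues of $P^{(e)}$ stay away from 1. So the projection of $\tilde\psi$ on the top eigenspace is an eigenvector
$$\psi_e=e^{-\mathrm i\theta g_e}+O(\theta^2).$$

Fix a root. Let $A_v\subset\mathbb Z_N^E$ be the set of unit flows modulo $N$ from the root to $v$. Define
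$$\varphi_{vu}(k)=k+\epsilon(v,u),\qquad x_v^t(k)=\big(\rho_e^t\,\psi_e(v)\,e^{\mathrm i\theta k_e}\big)_{e\in E}\in\mathbb C^E.$$
The eigenvalue equations are exactly (L1).

### C.3 Distance estimation

Let $k\in A_u$, $k'\in A_v$ and $t\le T_N$. Represent $k'-k$ by an integer vector $f\in(-N/2,N/2]^E$. Let $\iota$ be the unit electrical flow from $u$ to $v$. Every real unit flow $f_0$ from $u$ to $v$ has $(I-\Pi)f_0=\iota$. Thus $g_e(v)-g_e(u)=\iota_e$. So coordinate $e$ of $x_v^t(k')-x_u^t(k)$ has modulus
$$\rho_e^t\Big(2\big|\sin\tfrac\theta2(f_e-\iota_e)\big|+O(\theta^2)\Big).$$

Write $\Delta=\theta^{-2}|x_v^t(k')-x_u^t(k)|^2$. If $\|f\|_\infty>10m$, then $\Delta\ge m$ for large $N$, since $|\iota_e|\le1$. Otherwise, for large $N$, $f$ is a unit flow over the integers, and $|f-\iota|^2=|f|^2-R(u,v)$. By (9),
$$\tfrac23\big(|f|^2-R(u,v)\big)-o(1)\le\Delta\le|f|^2-R(u,v)+o(1),\tag{10}$$
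uniformly in $t,k,k'$.

To check (L2), let $u\ne v$ lie in the closed neighborhood of $i$. The prescribed match has $f^*=\epsilon(i,v)-\epsilon(i,u)$, so $|f^*|^2\le2$. Any other integer unit flow $f$ differs from $f^*$ by a nonzero circulation. That circulation uses at least six edges, so $|f|^2\ge4$. Since $\frac23(4-R)\ge(2-R)+\frac23$ for $R\ge0$, (L2) holds for large $N$. Lemma 2 applies up to time $T_N$.

Every integer unit flow has $|f|^2\ge\|f\|_1\ge\operatorname{dist}(u,v)$. So (1), (8) and (10) give $V_t\ge c\,\theta^2\ell\ln m$. Also $\sigma^2\le|E|+o(1)\le2m$.

Given a large $T$, take the least $N$ with $T_N\ge T$. Then $\theta^2\ge m\ell/(4T)$, and
$$V_t/\sigma^2\ge c\,\ell^2\ln m/T\qquad(t\le T).$$
The real dimension is $2|E|\le3m$. Rescaling to $\sigma^2=1$ finishes the proof. ∎

## Appendix D. Proof of Theorem 3

We give every update its own direction, with a length that grows in time. The changing cycles ensure that the short early directions provide no shortcut for a later update.

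### D.1 A lattice estimate

Let $\lambda=1.1$ and $\mathcal I=\mathbb Z_9\times\{0,\dots,T\}$. For $k\in\mathbb Z^{\mathcal I}$, let $k_s\in\mathbb Z^9$ be its layer at time $s$, and put
$$Q(k)=\sum_s\lambda^s|k_s|^2.$$

Form a graph on the vertices $(i,t)$, $0\le t\le T+1$, by joining $(i,t+1)$ to $(i\pm2^t,t)$. This graph is connected. Going down such an edge has label $\pm e_{i,t}\in\mathbb Z^{\mathcal I}$, and going up has the opposite label. The label of a walk is the sum over its steps.

The labels of closed walks form a subgroup $\Lambda$. The labels of walks from a fixed root to $(i,t)$ form a coset $Z_i^t$. The labels of walks from $(i-2^t,t)$ to $(i+2^t,t)$ form the coset $2e_{i,t}+\Lambda$.

For a fixed $t\le T$, write $k=k^-+k^+$, where $k^-$ is the part in the layers $s<t$.

**Lemma 4.** *If $k\in2e_{i,t}+\Lambda$, then $k^+=2e_{i,t}$ or $Q(k)\ge4.9\lambda^t$.*

*Proof.* Take a walk from $(i-2^t,t)$ to $(i+2^t,t)$ with label $k$. Let $n_s^\pm(l)$ be the net number of times it goes down from $(l,s+1)$ to $(l\pm2^s,s)$. Then $k_s=n_s^+-n_s^-$. Put $c_s=n_s^++n_s^-$, so that $k_s\equiv c_s\pmod2$.

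Conservation of flow gives $c_T=0$ and, for $0\le s\le T$,
$$c_{s-1}(j)=n_s^+(j-2^s)+n_s^-(j+2^s)+\mathbf 1_{\{s=t\}}(\delta_{i-2^t}-\delta_{i+2^t})(j),$$
with $c_{-1}=0$. In particular, $c_s\ne0$ implies $s\ge0$. Assume $Q(k)<4.9\lambda^t$.

*Case $k^+\ne0$.* Let $s\ge t$ be the top nonzero layer. Then $c_s=0$, so $k_s$ is even. The bound on $Q$ forces $k_s=\pm2\delta_l$ and leaves less than $0.9\lambda^t$ for the other layers.

- If $s>t$, or if $s=t$ and $l\ne i$, then $c_{s-1}$ has at least two odd entries. They cost at least $2\lambda^{t-1}$, which is too much.
- If $s=t$ and $k_t=-2\delta_i$, then $c_{t-1}=2(\delta_{i-2^t}-\delta_{i+2^t})$. So $k_{t-1}$ is even and must vanish. Then $c_{t-2}$ is odd at the four distinct points $i\pm2^t\pm2^{t-1}$. They cost at least $4\lambda^{t-2}$, which is too much.

Only $k^+=2e_{i,t}$ remains.

*Case $k^+=0$.* Suppose that $s<t$ and $c_s=\delta_p-\delta_q$ with $p\ne q$. By parity, either $|k_s|^2\ge6$, or $|k_s|^2=2$ and
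$$c_{s-1}=\delta_{p\pm2^s}-\delta_{q\pm2^s}$$
for some choice of the two signs.

Start with $c_{t-1}$, for which $q-p=2^{t+1}$. The bound on $Q$ forces $|k_{t-1}|^2=2$. So $c_{t-2}$ has $q-p\in2^t\{1,2,3\}$, which is nonzero modulo 9. Again $|k_{t-2}|^2=2$. So $c_{t-3}$ has $q-p\in2^{t-1}\{1,\dots,7\}$, which is also nonzero. Therefore
$$Q(k)\ge2(\lambda^{-1}+\lambda^{-2}+\lambda^{-3})\lambda^t>4.9\lambda^t,$$
a contradiction. ∎

### D.2 A kernel estimate

Put
$$\eta=10^{-4}\lambda^{-T},\qquad K(k)=e^{-\eta Q(k)},\qquad u=\eta\lambda^t\le10^{-4}.$$
Let $S_j^t$ be the label of the random walk that goes down from $(j,t)$ to time 0 with fair signs. It has mean zero and one entry $\pm1$ in each layer $s<t$. So $Q(S_j^t)\le10\lambda^t$.

Fix $i,t$, and take independent $S\sim S^t_{i-2^t}$ and $S'\sim S^t_{i+2^t}$. Put $D=S'-S$ and $\Psi(k)=\mathbb EK(k+D)$.

**Lemma 5.** *On $2e_{i,t}+\Lambda$, the function $\Psi$ has the unique maximizer $2e_{i,t}$.*

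*Proof.* Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. Put $w=\eta Q(k^-)$ and $\xi=2\eta Q(k^-,D)$. Each layer of $D$ has $\ell_1$-norm at most 2, and $k$ is integral. Hence $|\xi|\le4w$. Since $\eta Q(D)\le40u$, Cauchy–Schwarz also gives $\xi^2\le160uw$.

Let $\tilde{\mathbb E}$ be the expectation with density proportional to $K(D)\in[1-40u,1]$. From $\mathbb E\xi=0$ we get $|\tilde{\mathbb E}\xi|\le161uw$. Hoeffding's lemma yields
$$\tilde{\mathbb E}e^{-\xi}\le e^{161uw+80uw}\le e^{w/10}.$$
Therefore
$$\Psi(k)=\mathbb EK(D)\,e^{-\eta Q(k)}\,\tilde{\mathbb E}e^{-\xi}\le\mathbb EK(D)\,e^{-\eta\,(Q(k^+)+0.9\,Q(k^-))}.$$
On the other hand, $\Psi(2e_{i,t})=\mathbb EK(D)\,e^{-4u}$. By Lemma 4, every other point of the coset has $Q(k^+)+0.9\,Q(k^-)>4\lambda^t$. ∎

### D.3 Final compilation

Let $K_N(k)=\sum_{z\in\mathbb Z^{\mathcal I}}K(k+Nz)$. This periodized Gaussian is positive definite on the finite group $\mathbb Z_N^{\mathcal I}$. So there is a map $\Phi$ from this group to some $\mathbb R^d$ with $\langle\Phi(k),\Phi(k')\rangle=K_N(k-k')$.

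Let $A_i^t$ be the image of $Z_i^t$ modulo $N$. Define
$$\varphi^t_{i,\,i\pm2^t}(k)=k\pm e_{i,t},\qquad x_i^t(k)=\mathbb E\,\Phi(k+S_i^t).$$
Conditioning on the first step of the walk gives (L1). The norm $|x_i^t(k)|$ does not depend on $k$, and
$$\langle x^t_{i-2^t}(k_0),\,x^t_{i+2^t}(k_0+k)\rangle=\Psi_N(k):=\sum_z\Psi(k+Nz).$$
So (L2) says that $2e_{i,t}$ is the unique maximizer of $\Psi_N$ on the image of $2e_{i,t}+\Lambda$.

Take $N=n!$ with $n$ large. Since $\Psi$ is summable, $\Psi_N-\Psi\to0$ uniformly on $(-N/2,N/2]^{\mathcal I}$. The set where $\Psi\ge\Psi(2e_{i,t})/2$ is finite. Moreover,
$$\bigcap_n\big(\Lambda+n!\,\mathbb Z^{\mathcal I}\big)=\Lambda,$$
because $\mathbb Z^{\mathcal I}/\Lambda$ is a finitely generated abelian group. So for large $n$, a point of that finite set is congruent to a point of $2e_{i,t}+\Lambda$ only if it lies in this coset. Lemma 5 now gives (L2) for all $i$ and $t\le T$, and Lemma 2 applies.

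As $n\to\infty$, the squared distance $W_2^2(\mu^t_{i-2^t},\mu^t_{i+2^t})$ tends to
$$\mathbb EK(S-\tilde S)+\mathbb EK(S'-\tilde S')-2e^{-4u}\,\mathbb EK(D),$$
where tildes denote independent copies. This is at most $2-2e^{-44u}\le88u$. By positive definiteness of $K$, it is at least $2(1-e^{-4u})\mathbb EK(D)\ge7u$.

Any two nodes are joined by at most four shifts by $\pm2^{t+1}$. So (1) gives $cu\le V_t\le Cu$ for large $n$. Finally, $\sigma^2\le K_N(0)\le2$, and we rescale by $1/\sqrt2$. ∎

## Appendix E. Proof of Theorem 4

The inclusion $\mathcal L(\mu)\subseteq\{\nu\preceq\mu\}$ follows from Proposition 1 and the closedness of convex order. For the remaining claims we place the inputs on closed curves. The method then runs a discrete heat flow on each curve.

### E.1 Admissible loops

Consider trigonometric polynomials $\gamma_1,\dots,\gamma_J:\mathbb R/\mathbb Z\to\mathbb R^d$, written as
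$$\gamma_a=y_a+\sum_{k\ge1}h_{ak},\qquad h_{ak}(s)=u_{ak}\cos2\pi ks+v_{ak}\sin2\pi ks.$$
For $r\in[0,1]$ put $\beta_a^r=\sum_kr^{k^2-1}h_{ak}$, so that $\beta_a^0=h_{a1}$. As $r$ decreases from 1 to 0, the curve $y_a+r\beta_a^r$ follows the heat flow of $\gamma_a$.

Call the family *admissible* if the following hold for every $r\in[0,1]$:

- each $\beta_a^r$ is an injective immersion;
- the curves $y_a+r\beta_a^r$ are pairwise disjoint.

Let $\operatorname{law}\gamma_a$ be the image of Lebesgue measure under $\gamma_a$.

**Lemma 6.** *For an admissible family, there are inputs arbitrarily close to $\frac1J\sum_a\operatorname{law}\gamma_a$ for which $\mu_\infty=\frac1J\sum_a\delta_{y_a}$.*

*Proof.* Let $L=mN$ with $N$ large. Put
$$A_j=\{(a,l):\ 1\le a\le J,\ l\in\mathbb Z_L,\ l\equiv j \bmod m\},\qquad\varphi_{j,j+\delta}(a,l)=(a,l+\delta),$$
$$x_j^t(a,l)=y_a+\sum_k\cos^{2t}(\pi k/L)\,h_{ak}(l/L).$$
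Then (L1) holds. The points tend to $y_a$ as $t\to\infty$. The inputs tend to the stated measure as $N\to\infty$. It remains to check (L2) for all $t$ at once.

Let $r=\cos^{2t}(\pi/L)$ and $p_k=\ln\cos(\pi k/L)/\ln\cos(\pi/L)$. Then
$$x_j^t(a,l)=y_a+r\tilde\beta_a(l/L),\qquad\tilde\beta_a=\sum_kr^{p_k-1}h_{ak}.$$
We have $p_1=1$ and $p_k\to k^2$. So $\tilde\beta_a-\beta_a^r\to0$ in $C^2$, uniformly in $t$.

By compactness of $[0,1]$, there are $c_0,C_0>0$ such that, for all large $N$ and all $t$,
$$|\tilde\beta_a(s)-\tilde\beta_a(s')|\ge c_0\operatorname{dist}(s,s'),\qquad\|\tilde\beta_a\|_{C^2}\le C_0,$$
and points on different loops are at least $c_0$ apart.

For a cyclic offset $n$ with $|n|\le3C_0/c_0$,
$$\big|\tilde\beta_a\big((l+n)/L\big)-\tilde\beta_a(l/L)\big|=|n|\,|\tilde\beta_a'(l/L)|/L+O(L^{-2}).$$
Here $c_0\le|\tilde\beta_a'|\le C_0$. For larger cyclic offsets the distance exceeds $3C_0/L$. The prescribed match has $|n|\le2$. Every other point of its residue class on the same loop has $|n|\ge m-2\ge3$. So (L2) holds for large $N$. ∎

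### E.2 Dimension at least four

Let $\nu\preceq\mu$. Strassen's theorem [14] gives a kernel $(\mu_y)$ such that $\mu_y$ has mean $y$ and $\int\mu_y\,d\nu(y)=\mu$. Draw $y_1,\dots,y_J$ independently from $\nu$. By the law of large numbers, almost surely
$$\frac1J\sum_a\delta_{y_a}\to\nu,\qquad\frac1J\sum_a\mu_{y_a}\to\mu\qquad\text{in }W_2.$$

Each $\mu_{y_a}$ is the law of a function in $L^2(\mathbb R/\mathbb Z;\mathbb R^d)$ with mean $y_a$. Its Fourier partial sums give loops $\gamma_a$ with the same mean and with laws close to $\mu_{y_a}$. By Lemma 6, it suffices to make this family admissible by an arbitrarily small perturbation.

The quotient $\sin(\pi kx)/\sin(\pi x)$ is smooth. Therefore
$$\beta_a^r(s)-\beta_a^r(s')=2\sin\pi(s-s')\,\big[-u_{a1}\sin\pi(s+s')+v_{a1}\cos\pi(s+s')+\Theta_a(s,s',r)\big],$$
where $\Theta_a$ is smooth and does not depend on $u_{a1},v_{a1}$. At $s=s'$ the bracket equals $(\beta_a^r)'(s)/2\pi$. So if the bracket never vanishes, every $\beta_a^r$ is an injective immersion.

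The bracket is a submersion in $(u_{a1},v_{a1})$. Its zero set in the variables $(u_{a1},v_{a1},s,s',r)$ is thus a manifold of dimension $d+3<2d$. The projection of this manifold to $(u_{a1},v_{a1})$ is a null set. Perturb the first harmonics to avoid it.

Disjointness requires that, for $a\ne b$, the vector $y_a-y_b$ avoid the image of
$$(s,s',r)\mapsto r\beta_b^r(s')-r\beta_a^r(s).$$
This image is null because $d>3$. Perturbing the centers proves part 3.

### E.3 Dimension at least two

Assume $\mu$ has mean zero, and identify the first two coordinates with $\mathbb C$. Approximate $\mu$ by a finitely supported mean-zero measure whose atoms have nonzero planar projections with distinct arguments. Choose a smooth closed curve $\Gamma(\phi)$ through these atoms with planar projection $R(\phi)e^{\mathrm i\phi}$, $R>0$.

Take a smooth positive probability density in $\phi$ that concentrates near the atoms with the correct masses. Its planar mean $\zeta$ is as small as we wish. If $\zeta\ne0$, add the density
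$$|\zeta|\,\frac{1+\cos(\phi-\phi_0)}{\pi R(\phi)},\qquad e^{\mathrm i\phi_0}=-\zeta/|\zeta|,$$
and renormalize. The planar mean is now exactly zero.

Reparametrize $\Gamma$ by the distribution function of this density, and take a Fourier partial sum that is close in $C^1$. We obtain a loop $\gamma$ whose law is close to $\mu$. Its planar projection $z$ has mean zero, winds once around the origin, and satisfies $\operatorname{Im}(\bar zz')>0$.

We claim that $\gamma$ is admissible. For every unit vector $e\in\mathbb R^2$, the function $f=\langle z,e\rangle$ has mean zero and exactly two zeros, both simple. We use Sturm's theorem [15]: for a nonzero solution of the heat equation on the circle, the number of zeros is nonincreasing, and it drops strictly across any time at which a multiple zero occurs.

The solution started from $f$ has mean zero, so it always has at least two zeros. It therefore always has exactly two, both simple. This holds for every $e$. So the evolved planar curve and its derivative are everywhere linearly independent, and the curve winds once. It is thus an injective immersion, and so is $\beta^r$ for $r>0$.

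For $r=0$, choose a trigonometric polynomial $g$ of degree one with the same signs as $f$. Then $\int fg>0$ and $\int f=0$, so the first harmonic of $f$ is nonzero. Since $e$ is arbitrary, $\beta^0$ projects to a nondegenerate ellipse. Lemma 6 with $J=1$ now proves part 2. ∎

## Appendix F. Proof of Theorem 5

### F.1 Entropy bound

We use the following fact from [2, Section 7]. The barycenter $\nu$ of absolutely continuous measures $\mu_j\in\mathcal P_2$ with weights $w_j$ satisfies
$$\int\nu\ln\nu\le\sum_jw_j\int\mu_j\ln\mu_j.$$
By Lemma 1 and strong convexity, also
$$\int U\,d\nu\le\sum_jw_j\int U\,d\mu_j-\frac\alpha2\sum_jw_jW_2^2(\nu,\mu_j).$$

Let $H_t=\frac1m\sum_i\mathrm{KL}(\mu_i^t|p)$, and suppose $H_s<\infty$. Add the two inequalities and average over the nodes. The equality case of Lemma 3 gives
$$H_{t+1}\le H_t-\frac\alpha2(M_t-M_{t+1})\qquad(t\ge s).$$
Since $H_t\ge0$,
$$M_s-M_\infty\le2H_s/\alpha.\tag{11}$$
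Together with (7) at $s=0$, this proves part 1.

### F.2 Gaussian inputs

A barycenter of nondegenerate Gaussians is a nondegenerate Gaussian whose covariance solves
$$\Sigma=\sum_jw_j(\Sigma^{1/2}\Sigma_j\Sigma^{1/2})^{1/2}$$
[2, Section 6]. Suppose all $\Sigma_j$ lie between $aI$ and $\kappa aI$. By monotonicity of the matrix square root, $\Sigma$ lies between $\sqrt a\,\Sigma^{1/2}$ and $\sqrt{\kappa a}\,\Sigma^{1/2}$, and hence between $aI$ and $\kappa aI$. So all iterates stay in this class.

Fix $s$, and let $p$ be the barycenter of $\mu_1^s,\dots,\mu_m^s$, with covariance $\Sigma$. We may take $\alpha=1/(\kappa a)$. Let $S$ be the positive definite linear part of the optimal map from $p$ to $\mu_i^s$. Let $b$ be the difference of their means, and put $B=S-I$. Since $S\Sigma S\ge aI$, all eigenvalues of $S$ are at least $\kappa^{-1/2}$. We have
$$W_2^2(p,\mu_i^s)=|b|^2+\operatorname{tr}B\Sigma B,$$
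$$\mathrm{KL}(\mu_i^s|p)=\tfrac12b^\top\Sigma^{-1}b+\tfrac12\operatorname{tr}\Sigma^{-1}B\Sigma B+\operatorname{tr}(B-\ln S).$$
Use $x-1-\ln x\le(x-1)^2/x$ and $a\operatorname{tr}B^2\le\operatorname{tr}B\Sigma B$. This gives
$$\mathrm{KL}(\mu_i^s|p)\le\frac{3\sqrt\kappa}{2a}\,W_2^2(p,\mu_i^s).$$

By (11) and (6),
$$M_s-M_\infty\le3\kappa^{3/2}V_s\le6\kappa^{3/2}(M_s-M_{s+\tau}).$$
So $M_0-M_\infty\le3\kappa^{3/2}F^*$, and every $\tau$ steps multiply $M_s-M_\infty$ by at most $1-1/(6\kappa^{3/2})$. Now (7) proves part 2. ∎
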